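# Convergence Times of Bounded Pareto Archives under Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract-** We prove lower bounds on the time that any memory-limited archiver needs to find a Pareto front from independently sampled objective vectors. They hold for two objectives, even if the front fits into the archive. For uniform sampling from $N$ points, fronts of size at most $h$, and memory for $m$ vectors, the optimal worst-case expected time is $\Theta(N\log N\log h/\log m)$, provided that $(\log_2N)^{1+\alpha}\le h\le m\le N^{1/301}$ for a fixed $\alpha>0$. It is attained by algorithm AR1 of Rudolph and Agapie. If $h=m$ is superpolylogarithmic and subpolynomial in $N$, the optimal time is $(1+o(1))N\ln N$, and AR1 attains the constant as well.

## 1 Introduction

Much less is known about the speed of bounded Pareto archives than about their limits. Rudolph and Agapie (2000) showed that their unbounded algorithm VV and their bounded algorithm AR1 both converge when an irreducible Markov chain supplies the individuals. Their argument relies on every search point being generated again and again, and it gives no time bound. Knowles and Corne (2004) proved that no bounded archiver is optimal at every step. Later work classifies archivers by monotonicity and limit behavior (López-Ibáñez et al. 2011; Li et al. 2024).

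We ask how much time the size bound costs, and whether a cleverer rule than AR1 can avoid the cost. We consider independent sampling and archivers that read fitness values. With $N$ equally likely search points and at most $h$ optimal values, VV needs $O(N\log 2h)$ samples on average. For capacity $m$ we obtain the following.

1. Let $\ln\ln N=o(\ln m)$ and $\ln m=o(\ln N)$. Then AR1 converges on every fitness function within $(1+o(1))N\ln N$ expected uniform samples. No archiver with $m^{1+o(1)}$ bits has a smaller worst-case constant, even for two objectives and $h\le m$. Thus one must wait as long as it takes to see the entire search space.
2. In the range stated in the abstract, the optimal time is $\Theta(N\log N\log h/\log m)$.
3. For sufficiently small fronts whose elements each have probability $\delta$, the optimal time is $\Theta(h/\delta)$, whereas VV needs $O(\delta^{-1}\log 2h)$.

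The closest quantitative work concerns multi-pass streams. Das Sarma et al. (2009) and Chan and Rahul (2021) compute the front in $O(\log N)$ randomized passes, the latter with $O(h)$ stored points. Chan and Rahul also prove lower bounds for deterministic algorithms on posets. Farach-Colton et al. (2018) use a nested construction against deterministic convex hull algorithms that store only input points. Our lower bounds hold for independent samples, randomized algorithms, and arbitrary use of the memory. We know of no earlier bounds of this kind for Pareto archives.

Section 2 fixes the model and recalls an inequality from information theory. Section 3 proves the lower bounds and then the upper bounds for AR1. Section 4 combines them, and section 5 lists what remains open.

## 2 Mathematical Preliminaries

### 2.1 Posets, Sampling, and Archivers

Let $f$ map a finite search space $\mathcal X$ onto a poset $(\mathcal F,\preceq)$. We say that $y$ *dominates* $z$ if $y\prec z$. The minimal elements are called *optimal* and form the *front* $\mathcal F^*$. Throughout, $h$ is an upper bound on $|\mathcal F^*|$, $H_k=\sum_{i=1}^k1/i$, and
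$$\uparrow\! A=\{y\in\mathcal F: a\preceq y\text{ for some }a\in A\}.$$
In our examples an interval $[a,b]$ stands for the objective vector $(a,-b)$. Dominance then means strict containment of the second interval in the first.

One search point is drawn per iteration, independently and from a fixed distribution. Its fitness $Y_t$ has law $\mu$, and $\delta>0$ satisfies $\mu(y)\ge\delta$ for all $y\in\mathcal F^*$. For uniform sampling from $N$ points we take $\delta=1/N$.

**Definition 1** *An* $S$-bit archiver *has at most $2^S$ states and a fixed initial state. In iteration $t$ it draws its new state from an arbitrary law depending on $t$, the old state, and $Y_t$. Each state reports a set of at most $S$ values. The set reported after iteration $t$ is $A_t$. The* convergence time *for capacity $m$ is the least $T$ such that $A_t$ consists of $\min\{m,|\mathcal F^*|\}$ optimal values for all $t\ge T$.* □

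The archiver may be tailored to the family of instances, and its computing power is unlimited.

**Remark 1** To study $A_t$ for a fixed $t$, we add a counter that freezes the archiver after $t$ inputs. The resulting automaton needs no clock and has at most $e^\Lambda$ states, where
$$\Lambda=S\ln2+\ln(t+1).$$
We may feed it from independent Poisson processes with rates proportional to $\mu$. Once $t$ values have been emitted, it reports $A_t$. □

### 2.2 An Information Inequality

Let $\|\cdot\|$ denote total variation distance. The following standard argument is of the kind that Shamir (2014) used for his hide-and-seek problem.

**Lemma 1**
Let $\xi_1,\dots,\xi_c$ be independent finite random variables, and let the random variable $M$ take at most $e^\Lambda$ values. Put $\Delta_i=\mathsf E\,\|\mathrm{law}(M\mid\xi_i)-\mathrm{law}(M)\|$. Then $\sum_i\Delta_i\le\sqrt{c\Lambda/2}$.

**Proof:** The inequalities of Pinsker and Jensen give $2\Delta_i^2\le I(M;\xi_i)$. Independence gives $\sum_iI(M;\xi_i)\le I(M;\xi_1,\dots,\xi_c)\le\Lambda$ (Cover and Thomas 2006). Now apply the Cauchy–Schwarz inequality. □

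## 3 Archivers & Their Analysis

### 3.1 Algorithms VV and AR1

With one offspring per iteration, AR1 acts on fitness values as follows.

```
A = ∅
repeat
  draw y according to μ
  if no a ∈ A satisfies a ⪯ y then
    D = {a ∈ A : y ≺ a}
    if D ≠ ∅ or |A| < m then A ← (A \ D) ∪ {y}
until stopped
```

Algorithm VV is the case $m=\infty$. A *sweep* is a period that lasts until every optimal value has been drawn. Its expected length is at most $H_h/\delta$, and VV converges in one sweep.

### 3.2 Arbitrary Archivers: The Pruned Tree

Let $r\ge2$ and $N\ge2r^L$. Divide $[0,r^L]$ into $r$ equal intervals, and repeat this to depth $L$. The intervals correspond to the words of length $1,\dots,L$ over $r$ letters, and a word dominates exactly its proper extensions.

Choose a word $\theta$ of length $L$ uniformly at random and write $\theta|d$ for its prefix of length $d$. *Delete* the words $\theta|1,\dots,\theta|L$. Add dominated vectors $(r^L+i,i)$, $i=1,2,\dots$, until there are $N$ values, and sample these uniformly. We call this instance the *pruned tree*. Its front consists of the $(r-1)L$ siblings of the deleted words.

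The path $\theta$ shows itself only through values that fail to appear. We prove that a small memory can exploit such absences on only a few levels at a time.

**Lemma 2**
Let $j\ge1$ and $1\le K\le L$ be integers, let $\tau>0$, and put $R=r^je^{-\tau j(j-1)/2}$. For every $S$-bit archiver and every $t\le(K-1)\tau N$,
$$\mathsf P\{|A_t\cap\mathcal F^*|>(r-1)(K+2j)\}\le 2L^2\lceil\tau\rceil\sqrt{\frac\Lambda R}+\frac S{r^j}+\frac K{\tau N}.$$

**Proof:** Let each value be emitted at rate 1 during $[0,K\tau]$, the deleted words being silent. By Chebyshev's inequality, fewer than $t$ emissions occur with probability at most $K/(\tau N)$. It remains to study the final state of the automaton of Remark 1.

Cut the time into windows of length $\ell=\tau/\lceil\tau\rceil\le\min\{1,\tau\}$, and put $s_d=\max\{d-j,0\}\,\tau$. Call the pair $(i,d)$ *early* if window $i$ ends no later than $s_d$. We change the experiment once for each early pair, by letting $\theta|d$ emit at rate 1 during window $i$. The changes are made in order of increasing $i$ and, for fixed $i$, in order of decreasing $d$. There are at most $L^2\lceil\tau\rceil$ of them.

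*Claim: each change moves the joint law of $\theta$ and the final state by at most $2\sqrt{\Lambda/R}$.*

Consider the change for $(i,d)$. Then $d>j$, and we condition on $p=\theta|(d-j)$. Given $\theta$, the experiments before and after the change follow the same rules after window $i$. Hence it suffices to compare the conditional laws of the state $M$ at the end of that window. Up to this time both experiments have the following properties.

- Prefixes of $\theta$ longer than $d$ emit throughout.
- The word $\theta|d$ emits throughout all windows before window $i$.
- For $d-j<k<d$, the word $\theta|k$ is silent exactly on a prescribed interval. This interval ends with window $i$ and has length at most $\max\{s_d-s_k,\ell\}\le(d-k)\tau$.

Let $Q$ be the law under which the prefixes of $p$ behave as prescribed and all other values emit at rate 1. For each of the $r^j$ extensions $v$ of $p$ of length $d$ we define two events. The event $B_v$ says that $v|k$ has no emission in the interval prescribed for level $k$, for all $d-j<k<d$. The event $E_v$ says that $v$ has no emission in window $i$. Given $\theta$ with $\theta|d=v$, the two experiments have the laws $Q(\cdot\mid B_v\cap E_v)$ and $Q(\cdot\mid B_v)$ up to the end of window $i$. The probability $\beta=Q(B_v)$ does not depend on $v$, and $r^j\beta\ge R$.

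Let $Z$ record all emissions up to the end of window $i$, except those of the words $v$ within window $i$. Then $Z$ determines the set $C=\{v:B_v\text{ occurs}\}$. Under $Q$, the events $E_v$ are independent of each other and of $Z$, and each has probability $e^{-\ell}\ge1/e$. Lemma 1, applied conditionally on $Z$ to their indicators, yields
$$\sum_{v\in C}\|Q(M\in\cdot\mid Z,E_v)-Q(M\in\cdot\mid Z)\|\le e\sqrt{|C|\Lambda/2}\le2\sqrt{|C|\Lambda}.$$
The law of $Z$ given $B_v\cap E_v$ equals its law given $B_v$, and $\mathsf E_Q|C|=r^j\beta$. Therefore
$$\frac1{r^j}\sum_v\|Q(M\in\cdot\mid B_v\cap E_v)-Q(M\in\cdot\mid B_v)\|\le\frac{2\,\mathsf E_Q\sqrt{|C|\Lambda}}{r^j\beta}\le2\sqrt{\frac{\Lambda}{R}}.$$
This proves the claim.

After all changes, the prefixes of length at least $K+j$ emit throughout $[0,K\tau]$. The letters of $\theta$ from position $K+j$ on are then independent of the final state. A word longer than $K+2j$ is optimal only if it agrees with $\theta$ in positions $K+j,\dots,K+2j$. Hence the reported set contains such an optimal word with probability at most $Sr^{-j}$. There are at most $(r-1)(K+2j)$ other optimal words. □

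**Proposition 1**
Let $N\to\infty$, and let $h=h(N)$ and $S=S(N)$ be integers with $\log_2N\le h\le S\le N^{1/300}$. Put
$$r=1+\lfloor h/\log_2N\rfloor,\qquad L=\lfloor\log_r(N/2)\rfloor .$$
The pruned tree has at most $h$ optimal values, and every $S$-bit archiver satisfies the following.

(a) If $t\le\dfrac{N\ln N\,\ln r}{170\ln S}$, then $\mathsf P\{|A_t\cap\mathcal F^*|>|\mathcal F^*|/2\}\to0$.

(b) Suppose also that $\ln\ln N=o(\ln h)$, $\ln h=o(\ln N)$, and $S=h^{1+o(1)}$. If $0<\lambda<\lambda'<1$ are fixed and $t\le\lambda N\ln N$, then $\mathsf P\{|A_t\cap\mathcal F^*|>\lambda'|\mathcal F^*|\}\to0$.

**Proof:** We have $L\le\log_2N\le S$, and so $(r-1)L\le h$. In both parts $t+1\le N^2$, which gives $\Lambda\le3S$.

(a) Apply Lemma 2 with
$$j=\lceil16\ln S/\ln r\rceil,\qquad\tau=(\ln r)/j,\qquad K=\lfloor L/4\rfloor.$$
Since $r\le S\le N^{1/300}$, we have $L\ge\ln N/(2\ln r)\ge150$ and $j\le17\ln S/\ln r\le L/8$. Thus $K+2j\le L/2$ and
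$$(K-1)\tau\ge\frac{L\tau}5\ge\frac{\ln N\ln r}{170\ln S}.$$
Moreover, $R=r^{(j+1)/2}\ge S^8$ and $\lceil\tau\rceil\le S$. The bound of Lemma 2 is therefore $O(S^{-1/2}+L^2/N)=o(1)$.

(b) Here $r=h^{1-o(1)}$ and $L=(1+o(1))\ln N/\ln r\to\infty$. Fix $\alpha\in(0,1)$ with $\lambda/(1-\alpha)<\lambda'$. Apply Lemma 2 with
$$j=2,\qquad\tau=(1-\alpha)\ln r,\qquad K=\lceil\lambda\ln N/\tau\rceil+1.$$
Then $K+2j\le\lambda'L$ for large $N$. We have $R=r^{1+\alpha}$, whereas $S,\Lambda\le r^{1+o(1)}$ and $L^2\lceil\tau\rceil=r^{o(1)}$. All three error terms tend to zero. □

### 3.3 Arbitrary Archivers: Small Fronts

For very small fronts a second example gives a bound linear in $h$. It hides a repeated value among random ones, as in the needle problem (Andoni et al. 2008). It does so on successive levels of a tree, as in pass elimination (Guha and McGregor 2008).

**Proposition 2**
Let $\delta$ be smaller than a suitable absolute constant. Let $h\ge2$ be even, let $S\ge\log_2(1/\delta)$ be an integer, and suppose that $S^{6h}\le1/\delta$. There is a random bi-objective instance with $h$ optimal values, each of probability $\delta$, on which every $S$-bit archiver satisfies
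$$\mathsf P\{\mathcal F^*\subseteq A_t\}\le1/3\qquad\text{for each }t\le h/(32\delta).$$
All objective values are integers of modulus at most $\delta^{-2}$.

**Proof:** Put $L=h/2$ and $r=S^{12}$. Assign the interval $[0,(r+2)^L]$ to the empty word. For each word $w$ of length less than $L$, divide its interval $I_w$ into $r+2$ equal parts, and call the inner parts $I_{w1},\dots,I_{wr}$. The two closed intervals of $I_w$ to the left and to the right of $I_{wa}$ are the *pieces of $w$ with letter $a$*.

Choose $\theta\in\{1,\dots,r\}^L$ uniformly. A sample selects each word $w$ of length less than $L$ with probability $2\delta$, picks a side at random, and returns the piece of $w$ on that side. Its letter is $\theta_{|w|+1}$ if $w$ is a prefix of $\theta$, and a fresh uniform letter otherwise. These probabilities sum to at most $\delta r^L\le1$. The remainder goes to the dominated vector $((r+2)^L,0)$.

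The $2L$ pieces returned by prefixes of $\theta$ have disjoint interiors. Every other piece that can occur is properly contained in one of them. Hence they form the front.

Let each word fire at rate 1, so that the total emission rate is $1/(2\delta)$. Run the automaton of Remark 1 for time $L/4$. The expected number of emissions is $h/(16\delta)\ge2t$, so fewer than $t$ occur with probability at most $32\delta$. Cut the time into $L^4$ windows of length $\ell=1/(4L^3)$.

We define *lazy* windows by means of a counter $d$, initially 0. In a lazy window, prefixes of $\theta$ longer than $d$ use fresh uniform letters, like all other words. At the end of the window, $d$ increases by one if $d<L$ and $\theta|d$ has fired. The emissions depend on $\theta$ only through $\theta|d$ and, if that word fires, through $\theta_{d+1}$. By induction, after any number of lazy windows, the letters beyond position $d$ are uniform given $d$, $\theta|d$, and the state.

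Make the windows lazy one at a time, from first to last. To bound the effect of one change, condition on $d$, $\theta|d$, and the state at the start of the window concerned. As in Lemma 2, it suffices to compare the laws of the state $M$ at its end, given $\theta$. Let $Z$ record the firing times of all words in the window. It is independent of $\theta$. Given $(\theta,Z)$, consider the firings of $\theta|d,\dots,\theta|(L-1)$.

- Two or more such firings occur with probability at most $(\ell L)^2/2$.
- If there is none, or the only one belongs to $\theta|d$, the two laws agree.
- Otherwise the only one belongs to $v=\theta|k$ for some $k>d$. Since $\theta|d$ does not fire, the lazy law $Q_Z$ does not depend on the unknown letters. The original law is $Q_Z(\cdot\mid\xi_v=\theta_{k+1})$, where $\xi_v$ is the uniform letter drawn for the first firing of $v$ in the window.

We draw $\xi_v$ even for words that do not fire. Fix $k>d$ and a record $Z$ in which $\theta|d$ does not fire. Averaging over the $r^{k-d}$ words $v$ and over $\theta_{k+1}$, Lemma 1 bounds the contribution of the last case by $\sqrt{\Lambda/(2r)}$. Since $L\le S$ and $\Lambda\le3S$, all changes together move the joint law of $\theta$ and the final state by at most
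$$L^4\left(\frac{(\ell L)^2}2+L\sqrt{\frac\Lambda{2r}}\right)\le\frac1{32}+\frac2{\sqrt S}.$$

When all windows are lazy, the final counter has mean at most $L/4$. So it equals $L$ with probability at most $1/4$. If it is smaller, $\theta_L$ is uniform given the state and the other letters, and the reported set contains $\mathcal F^*$ with probability at most $S/r$. Altogether,
$$\mathsf P\{\mathcal F^*\subseteq A_t\}\le\tfrac14+\tfrac1{32}+2S^{-1/2}+S^{-11}+32\delta,$$
which is at most $1/3$ for small $\delta$. □

### 3.4 Algorithm AR1

The poset and the capacity $m$ are now arbitrary. Our bounds increase with $h$, so we may take $h=|\mathcal F^*|$. Put $\kappa=\min\{m,h\}$ and
$$q_t=\kappa-|A_t\cap\mathcal F^*|,\qquad n_t=|A_t\setminus\mathcal F^*|,\qquad V_t=\mathcal F\setminus\uparrow\! A_t,\qquad u_t=\mu(V_t).$$
Then $T$ is the first time with $q_t=0$. Let $P_t$ be the set of optimal values that would be accepted in iteration $t+1$. That iteration is *open* if $|A_t|<m$. An acceptance in an open iteration is called an *admission*, and the admitted value has law $\mu(\cdot\mid V_t)$.

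Two facts can be read off the algorithm.

**Fact 1** The set $A_t$ is an antichain, so a value that dominates a member is always accepted. Neither $V_t$ nor $q_t$ ever grows. For $t<T$ the set $V_t$ contains an optimal value, so $u_t\ge\delta$.

**Fact 2** If $|A_t|<m$, then $|P_t|\ge q_t$. Every non-optimal member is dominated by an element of $P_t$. The number $n_t$ increases only at admissions, and by at most one.

Start a walk at a member $a\in A_t$. For $s=t+1,t+2,\dots$, move it to $Y_s$ whenever $Y_s$ dominates its current position. By Fact 1, the position always belongs to the archive.

**Fact 3** After one sweep the walk rests at an optimal value, called the *destination* of $a$.

Indeed, suppose that an optimal $y$ dominated the position at the end of the sweep. Then $y$ also dominated the position at the moment it was drawn, and the walk would have stopped at $y$.

Let $D_t$ be the set of destinations of the members of $A_t$. This set depends on the future samples. The definition gives the last fact.

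**Fact 4** We have $D_t\subseteq D_{t+1}$, $\;D_t\subseteq(A_t\cap\mathcal F^*)\cup P_t$, and $A_t\subseteq\uparrow\! D_t$.

Fix $\varepsilon\in(0,1/2]$ and put $\gamma=\varepsilon^5/1536$. Condition on the history up to a stopping time $\sigma<T$, and let $c=m-|A_\sigma\cap\mathcal F^*|\ge q_\sigma$. Say that the *goal* is reached at time $t$ if
$$u_t\le\varepsilon u_\sigma\qquad\text{or}\qquad q_t\le(1-\gamma/2)\,q_\sigma .$$
Let $\rho$ be the first time at which the goal is reached or $c$ admissions have occurred since $\sigma$.

**Lemma 3**

(a) $\mathsf E(\rho-\sigma)\le6/\delta$.

(b) Let $B$ be the event that $c$ admissions occur in $(\sigma,\rho]$, that $|D_\rho\setminus A_\sigma|\le\gamma c$, and that $\mu(\mathcal F\setminus\uparrow\! D_\rho)>\varepsilon^2u_\sigma$. Then $\mathsf P(B)\le1/2$.

**Proof:** (a) Let $g_t$ count the admissions since $\sigma$. The quantity $q_t/q_\sigma+(n_t-g_t)/c$ never increases, and it stays in $[-1,2]$ up to time $\rho$. Let $t<\rho$. If $|A_t|<m$, then $q_t$ drops with probability at least $\delta q_t\ge\delta q_\sigma/2$. If $|A_t|=m$, then $n_t=c-(q_\sigma-q_t)\ge c/2$, and each non-optimal member is removed by an optimal value with probability at least $\delta$. In both cases the quantity drops by at least $\delta/2$ in expectation. This proves (a).

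(b) The destination of an admitted value lies outside $A_\sigma$. Hence $B$ is impossible if $\gamma c<1$, and we assume $\gamma c\ge1$.

Let $D'_t$ be the set of destinations obtained from $A_t$ when the walks skip $Y_{t+1}$. Given the history up to $t$, it has the same law as $D_t$ and is independent of $Y_{t+1}$. Call an open iteration $t+1\in(\sigma,\rho]$ *fresh* if
$$|D'_t\setminus A_\sigma|\le\gamma c\qquad\text{and}\qquad Y_{t+1}\notin\uparrow\! D'_t .$$
Let $J$ be the number of fresh iterations, and let $\Gamma$ be the number of open iterations in $(\sigma,\rho]$. Fresh iterations are admissions, so $J\le c$. Conditioning on the history up to each $t$ and using Fact 4 gives
$$\mathsf EJ=\mathsf E\sum_{\substack{\sigma\le t<\rho\\|A_t|<m}}1\{|D_t\setminus A_\sigma|\le\gamma c\}\;\mu(\mathcal F\setminus\uparrow\! D_t)\ \ge\ \varepsilon^2u_\sigma\,\mathsf E[\Gamma\,1_B].\tag1$$

Next we bound $J$ from above. If $t+1$ is the last fresh iteration, all fresh values have their destinations in $D_{t+1}\setminus A_\sigma$. The set $D_{t+1}$ has at most one element outside $D'_t$. So there are at most $\gamma c+1\le2\gamma c$ such destinations.

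Suppose that two fresh values have the same destination $z$, and let $Y_{t+1}$ be the later one. If $Y_{t+1}$ did not move the walk of the earlier one, then $z\in D'_t$. Since $z\preceq Y_{t+1}$, this contradicts freshness. Hence the later value dominates the earlier one. Let $\Pi$ count the pairs of admissions in $(\sigma,\rho]$ in which the later value dominates the earlier. Grouping the fresh values by destination, the Cauchy–Schwarz inequality gives
$$J^2\le2\gamma c\,(c+2\Pi).\tag2$$

For an admission $s+1\in(\sigma,\rho]$ put $x_s=\mu\{y\in V_s:y\preceq Y_{s+1}\}$, and put $x_s=0$ for other iterations. A later admission $t+1\le\rho$ is drawn from $V_t\subseteq V_s$, where $u_t>\varepsilon u_\sigma$. It therefore dominates $Y_{s+1}$ with conditional probability at most $x_s/(\varepsilon u_\sigma)$. There are at most $c$ later admissions, so
$$\mathsf E\Pi\le\frac c{\varepsilon u_\sigma}\,\mathsf E\sum_sx_s.$$
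For an open iteration $s+1\in(\sigma,\rho]$, the variables $x_s$ and $u_s-u_{s+1}$ have the same mean given the history up to $s$. Both means equal the sum of $\mu(y)\mu(y')$ over all $y,y'\in V_s$ with $y\preceq y'$. Hence $\mathsf E\sum_sx_s\le u_\sigma$ and $\mathsf E\Pi\le c/\varepsilon$. By (2),
$$\mathsf EJ\le c\sqrt{6\gamma/\varepsilon}=c\,\varepsilon^2/16 .$$

Now (1) shows that $\mathsf P\{B,\ \Gamma\ge c/(4u_\sigma)\}\le1/4$. The first $\lfloor c/(4u_\sigma)\rfloor$ open iterations after $\sigma$ contain at most $c/4$ admissions on average. By Markov's inequality, $\mathsf P\{B,\ \Gamma<c/(4u_\sigma)\}\le1/4$ as well. □

**Proposition 3**
Under independent sampling, on every finite poset and for every capacity $m$, the convergence time of AR1 satisfies

(a) $\delta\,\mathsf ET\le\kappa$,

(b) $\delta\,\mathsf ET\le(1+\alpha)\ln(1/\delta)+C_\alpha\ln(2\kappa)$ for every $\alpha>0$,

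(c) $\delta\,\mathsf ET\le C\ln(2h)\left(1+\dfrac{\ln(1/\delta)}{\ln(2m)}\right)$.

Here $C$ is an absolute constant and $C_\alpha$ depends only on $\alpha$.

**Proof:** (a) By Fact 2, $P_t\ne\emptyset$ for $t<T$. So $q_t$ drops with probability at least $\delta$ in each iteration.

(b) Call a time $t<T$ *productive* if $|P_t|\ge\gamma q_t/2$ or $\mu(V_t\setminus\uparrow\! P_t)\le\varepsilon u_t$. The potential
$$\Psi_t=\int_0^{u_t}\frac{dx}{\max\{x,\delta\}}+\frac2\gamma H_{q_t}$$
is nonnegative and never increases. In the first case of productivity, its second term drops by at least $\delta$ in expectation. In the second case, each element of $V_t\cap\uparrow\! P_t$ leaves $V_t$ with probability at least $\delta$. The integral drops by at least $(u_t-u_{t+1})/u_t$, which then has mean at least $(1-\varepsilon)\delta$. Hence the expected number of productive times is at most $\Psi_0/((1-\varepsilon)\delta)$.

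Divide $[0,T]$ into rounds. A round starting at $\sigma$ ends at the first time $t\ge\rho$ at which its goal is reached or which is not productive. Suppose that it ends at $t$ without reaching the goal. Then $c$ admissions have occurred by time $\rho$, and Fact 4 gives
$$|D_\rho\setminus A_\sigma|\le(q_\sigma-q_t)+|P_t|<\gamma q_\sigma\le\gamma c,$$
$$\mu(\mathcal F\setminus\uparrow\! D_\rho)\ge\mu(V_t\setminus\uparrow\! P_t)>\varepsilon u_t>\varepsilon^2u_\sigma .$$
So $B$ occurs. By Lemma 3(b), each round reaches its goal with conditional probability at least $1/2$.

Every round starts with $u_\sigma\ge\delta$ and $q_\sigma\ge1$. Hence at most
$$G=2+\frac{\ln(1/\delta)}{\ln(1/\varepsilon)}+\frac2\gamma\ln\kappa$$
rounds reach their goal, and the expected number of rounds is at most $2G$. All times of a round from $\rho$ on, its endpoint excluded, are productive. With Lemma 3(a) we obtain
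$$\delta\,\mathsf ET\le\frac{1+\ln(1/\delta)+2H_\kappa/\gamma}{1-\varepsilon}+12\,G.$$
The coefficient of $\ln(1/\delta)$ tends to 1 as $\varepsilon\to0$, which proves (b).

(c) If $m<4h^2$, then $\ln(2m)\le3\ln(2h)$ and the claim follows from (b). Let $m\ge4h^2$. We use the sample-and-prune idea of Das Sarma et al. (2009). Put $b=m-h+1\ge3m/4$ and $\eta=m^{-1/2}$. A round now starts at a time $\sigma<T$ and consists of three sweeps.

Call $W\subseteq\mathcal F^*$ *thin* if $\mu(\mathcal F\setminus\uparrow\! W)>\eta u_\sigma$. While $A_t\subseteq\uparrow\! W$, we have $V_t\supseteq\mathcal F\setminus\uparrow\! W$. For thin $W$, each admission then falls outside $\uparrow\! W$ with probability at least $\eta$, and afterwards $A_t\subseteq\uparrow\! W$ never holds again. So, except with probability
$$2^he^{-\eta b}\le2^he^{-3h/2}<1/2,$$
no thin $W$ satisfies $A_t\subseteq\uparrow\! W$ once $b$ admissions have occurred since $\sigma$.

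Suppose that $T$ is later than the end of the round. Then a missing optimal value was rejected in some iteration $t+1$ of the second sweep. The archive was full, so $n_t\ge b$. Each member of $A_t$ is the position of a walk started in $A_\sigma$ or at a value admitted since $\sigma$. Walks of the first kind are at optimal values by Fact 3. Hence $b$ admissions occurred in $(\sigma,t]$. Let $W$ be the set of optimal members at the end of the round. By Fact 3, $A_t\subseteq\uparrow\! W$. Unless the exceptional event occurs, $W$ is not thin, and the round ends with $u\le\eta u_\sigma$.

Thus each round reaches $T$ or multiplies $u$ by at most $\eta$, with conditional probability at least $1/2$. This can happen at most $1+2\ln(1/\delta)/\ln m$ times. Consequently
$$\delta\,\mathsf ET\le6H_h\bigl(1+2\ln(1/\delta)/\ln m\bigr).\qquad\square$$

## 4 Instantiations

Independent sampling with full support has a positive transition matrix. Uniform sampling on a product space, for instance, is the multiple spot mutation of Rudolph and Agapie with the uniform law on the alphabet. Our examples therefore meet the hypotheses of all four of their propositions. Their algorithms PR and AR2 coincide with VV and AR1 in this setting.

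The lower bounds also cover archives maintained by crowding distance, hypervolume, grids, or $\epsilon$-dominance, whenever the state fits into $S$ bits. Batches of offspring are covered if they are buffered within these bits and time is counted in evaluations.

On our two examples, AR1 uses $O(m\log N)$ and $O(m\log(1/\delta))$ bits, respectively. If $|\mathcal F^*|\le m$, every archiver satisfies $\mathsf ET\ge t\,\mathsf P\{A_t\ne\mathcal F^*\}$, and a lower bound on the average over $\theta$ holds for some fixed $\theta$. We obtain three matching pairs of bounds.

(a) *The exact constant.*
Let sampling be uniform, with $\ln\ln N=o(\ln m)$ and $\ln m=o(\ln N)$. By Proposition 3(b), AR1 has $\mathsf ET\le(1+o(1))N\ln N$ for every fitness function, however large its front. By Proposition 1(b) with $h=m$, every archiver with $m^{1+o(1)}$ bits has $\mathsf ET\ge(1-o(1))N\ln N$ on some bi-objective instance whose front fits into the archive. On that instance VV needs $o(N\ln N)$ samples.

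(b) *The trade-off.*
Let sampling be uniform, fix $\alpha>0$, and let $(\log_2N)^{1+\alpha}\le h\le m\le N^{1/301}$. For $S=\Theta(m\log N)$, the parameters of Proposition 1 satisfy $\ln r=\Theta(\ln h)$ and $\ln S=\Theta(\ln m)$. By Propositions 1(a) and 3(c), the worst-case expected time of AR1 on fronts of size at most $h$ is
$$\Theta\!\left(\frac{N\log N\,\log h}{\log m}\right),$$
and no archiver with $O(m\log N)$ bits has a smaller order. The lower bound applies already to finding more than half of the front, which VV does within $O(N)$ expected samples.

(c) *Small fronts.*
Let $2\le h\le m$ with $h$ even, let $S=\Theta(m\log(1/\delta))$ be large enough to run AR1, and let $S^{6h}\le1/\delta$. By Propositions 2 and 3(a), the optimal worst-case expected time is $\Theta(h/\delta)$, and AR1 attains it. Bounding the memory thus turns the factor $\log h$ of VV into a factor $h$.

## 5 Conclusions

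Algorithm AR1 uses only dominance comparisons and never gives up a member for an incomparable newcomer. Under independent sampling, and in the three ranges of section 4, no archiver with comparable memory improves the order of its worst-case convergence time. In the first range even the leading constant cannot be improved. The delay relative to VV is caused by the limited memory itself.

Three restrictions remain. The upper bounds assume independent samples and do not cover general irreducible chains. The lower bounds concern archivers that read fitness values and do not steer the sampling. Finally, for front sizes between roughly $\log N/\log m$ and $(\log N)^{1+\alpha}$, our upper and lower bounds do not match.
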